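# Shadows of Star-Shaped Sets and the Smoothness of Marginal Functions

Claude

*Autonomous unpublished manuscript*

Call a compact star-shaped set *quasidifferentiable* if its gauge is a difference of two sublinear functions. We study the projections of such sets and the corresponding *marginal functions*, obtained by minimizing a difference of convex functions over $m$ variables that range in a convex compact set. For $m=1$ we prove a counterpart of Alexandrov's theorem: in every dimension, a marginal function has a first-order expansion with remainder $o(\|h\|^{4/3})$ almost everywhere. The exponent is best possible, and for $m=2$ no exponent greater than $1$ is valid. For $n\ge2$, $m\ge1$ and $1<s<2$, we prove that all compact star-shaped sets of class $C^s$ in $E_n$ are projections of quasidifferentiable sets in $E_{n+m}$ if and only if $s>4(n-1)/(2n-2+m)$.

*Key words:* Star-Shaped Sets, Projections, Differences of Convex Functions, Marginal Functions, Quasidifferentials, Alexandrov's Theorem.

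## 1. Introduction

Quasidifferential calculus [2] describes a directional derivative by a pair of convex compact sets. Rubinov and Yagubov [1] placed it inside the space $T$ of star-shaped sets, which represents all continuous positively homogeneous functions. Pairs of convex sets form a subspace $T_c$, closed under linear operations and under finite maxima and minima. Parametric optimization requires one more operation, minimization over a continuous variable, whose differentiability is taken up in [1, Section 8]. On gauges this operation is the projection of a star-shaped set. We ask which sets can be reached from $T_c$ by eliminating $m$ variables, and how much of the regularity of convex functions remains.

Both questions have sharp answers. Let $1<s<2$. All $C^s$ functions of $d$ variables can be written locally as
$$f(x)=\min_{y\in Y}\,[p(x,y)-q(x,y)], \tag{1}$$
with $p,q$ convex and $Y\subset E_m$ convex and compact, exactly when
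$$s>\frac{4d}{2d+m}. \tag{2}$$
Thus in any dimension a single variable $y$ produces an entire Hölder class of order less than $2$. Nevertheless, for $m=1$ every function (1) belongs locally to the Sobolev space $W^{4/3,\,3/2}$ and satisfies
$$f(x+h)=f(x)+\langle\nabla f(x),h\rangle+o(\|h\|^{4/3})\quad\text{for almost all }x. \tag{3}$$

Without minimization, Alexandrov's theorem [3] gives a second-order expansion almost everywhere. The same is true of (1) if $p-q$ is of class $C^2$, because $f$ is then locally semiconcave. Loss of smoothness under projection was studied for smooth convex bodies by Kiselman [4]. Calculus rules in $T$ were developed further in [5], and exhausters [6] represent homogeneous functions by families of convex sets, with no convexity in the parameter. Related questions on differences of convex functions concern distance functions [7], and tangent hyperplanes and segments on convex surfaces [8]. We have not found (2) or (3) in the literature. A comparison of metric entropies, based on Bronshtein's theorem [9], would suggest the threshold $m=d(2-s)/s$. By (2), the true threshold is twice as large.

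Sections 2–5 establish (2) and its geometric form. The construction uses nested cubes, as in the singular mappings of Whitney [10] and Kaufman [11]. Its main additional ingredient is a convex function whose curvature in $x$ is moved from one Cantor-type set to another as $y$ varies. The converse adapts the Alexandrov–Bakelman–Pucci method (see [12]), with a weight that separates different scales and so settles the case of equality in (2). Section 6 proves (3), and Section 7 gives applications. We do not treat $s=1$, nor do we characterize individual projections.

## 2. Shadows and marginal functions

As in [1], $E_n$ is Euclidean space with norm $\|\cdot\|$. A star-shaped set is a set $U=\{x\mid |x|_U\le1\}$, where the gauge $|\cdot|_U$ is continuous, nonnegative and positively homogeneous. It is compact exactly when its gauge is positive off the origin.

For $1<s<2$, a function is of class $C^s$ if its gradient is locally Hölder continuous of order $s-1$. A star-shaped set is of class $C^s$ if its gauge is so off the origin. A difference of finite convex functions is called *d.c.* On $E_n$, functions of class $C^2$ and products of d.c. functions are d.c. [13]. The letters $c,C$ denote positive constants which may change from line to line.

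**Definition.** A compact star-shaped set $W$ is *quasidifferentiable* if it belongs to $T_c$, that is, if $|\cdot|_W$ is a difference of sublinear functions. The projection onto $E_n$ of a quasidifferentiable set $W\subset E_n\times E_m$ is called an *$m$-shadow*.

**Definition.** A function on an open subset of $E_d$ is *$m$-marginal* if near each point it has the form (1), where $p,q$ are finite convex functions on $E_{d+m}$ and $Y\subset E_m$ is nonempty, convex and compact. We call the coordinates of $y$ *hidden variables*.

The class of $m$-marginal functions is preserved by affine substitutions, by addition of d.c. functions and by multiplication by nonnegative $C^2$ functions.

**Proposition 1.** *For a positively homogeneous function $F$ on $E_n$, $n\ge2$, the following are equivalent:*

*(a) $F(x)=\min_{y\in E_m}\Phi(x,y)$, where $\Phi$ is a difference of sublinear functions and $\Phi(0,y)>0$ for $y\ne0$;*

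*(b) every ray from the origin meets some hyperplane $H\not\ni0$ at a point near which $F|_H$ is $m$-marginal.*

*They imply that $F$ is $m$-marginal on $E_n$. If $F$ is the gauge of a compact star-shaped set $U$, they hold if and only if $U$ is an $m$-shadow.*

*Proof.* Under (a) we have $\Phi(x,y)\ge c\|y\|-C\|x\|$, so the minimizers are locally bounded. Hence $F$ is $m$-marginal, and (b) follows.

Assume (b). By compactness, there are finitely many closed balls $B_i$ in hyperplanes $H_i\not\ni0$ such that the cones over the $B_i$ cover $E_n$ and $F=\min_{Y_i}(p_i-q_i)$ on $B_i$. The function $F$ is Lipschitz on each of these closed convex cones, hence on $E_n$.

Every affine function on $H_i\times E_m$ extends uniquely to a linear function on $E_{n+m}$. The extensions of those which support $p_i$ at points of $B_i\times Y_i$ form a bounded family. Their supremum is sublinear and equals $p_i$ on $B_i\times Y_i$. Treating $q_i$ likewise, we obtain a difference $\Phi_i$ of sublinear functions equal to $p_i-q_i$ there.

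Let $K_i$ be the closed convex cone over $B_i\times Y_i$, and put
$$\Phi=\min_i\,[\Phi_i+\Lambda\operatorname{dist}(\cdot,K_i)].$$
This is a difference of sublinear functions. Since $\Phi_i(x,y)\ge F(x)$ on $K_i$, for large $\Lambda$ we have
$$\Phi(x,y)\ge F(x)+\min_i\operatorname{dist}((x,y),K_i).$$
For each $x$ there are $i$ and $y$ with $(x,y)\in K_i$ and $\Phi_i(x,y)=F(x)$. No $K_i$ contains a point $(0,y)$ with $y\ne0$. This gives (a).

The last assertion follows because the projection of a compact star-shaped set $W$ has gauge $\min_y|(x,y)|_W$. ∎

We call $f$ a *reduced* $m$-marginal function if $f(x)=\min_{y\in E_m}\varphi(x,y)$ on all of $E_d$, where $\varphi=p-q$, the functions $p,q$ are convex and $L$-Lipschitz, and $\varphi(z)=0$ for $\|z\|\ge R$. Such an $f$ is Lipschitz, nonpositive and compactly supported.

**Lemma 1.** *Near any point, an $m$-marginal function differs from a reduced one by a constant.*

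*Proof.* Let (1) hold on a closed ball $B$. Replace $p,q$ by Lipschitz convex functions with the same values on $B\times Y$. Take $M>\max_Bf$ and $\Lambda>\operatorname{Lip}(p-q)$, and set
$$\varphi=\min\{0,\ p-q-M+\Lambda\operatorname{dist}(\cdot,B\times Y)\}.$$
This is a compactly supported difference of Lipschitz convex functions, and $\min_y\varphi(x,y)=f(x)-M$ on $B$. ∎

## 3. Representation of smooth functions

In this section $d,m\ge1$, $1<s<2$, and (2) holds. Constants do not depend on the level $j$ introduced below.

Condition (2) can be rewritten as $d/m-1/2<(s-1)/(2-s)$. Choose $\gamma>0$ strictly between these two numbers. For a large integer $k$, put
$$l=2\lceil k^\gamma\rceil,\qquad N=kl,\qquad \rho=\frac1{4\lceil k^{d/m}\rceil}.$$
We fix $k$ so large that
$$\lambda:=N^{2-s}/k<1,\qquad lN\rho^2\ge1. \tag{4}$$
It follows that $(N^s\rho^2)^{-1}\le lN^{1-s}=\lambda$.

Since $l$ is even, $\{1,\dots,N\}$ can be split into $k$ classes of $l$ elements, each invariant under $i\mapsto N+1-i$. To every word $u$ of length $j$ in the alphabet $\{1,\dots,k\}$ we assign a family $\mathcal J_u$ of $l^j$ closed intervals of length $2N^{-j}$. The empty word receives $[-1,1]$. When a letter is appended, each interval is cut into $N$ equal parts, and we keep the parts whose numbers lie in the class named by that letter.

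Let $3J$ be the interval concentric with $J$ and three times as long. Set
$$\nu_u=\frac{k^j}{6}\sum_{J\in\mathcal J_u}\mathbf 1_{3J},\qquad G_u(t)=\frac12\int|t-\tau|\,\nu_u(\tau)\,d\tau .$$
Then $\nu_u$ is a probability density on $[-3,3]$, and $G_u''=\nu_u$ almost everywhere.

Let $u'$ be $u$ with one letter appended. The contribution of an interval $J\in\mathcal J_u$ and its retained parts to $\nu_{u'}-\nu_u$ is supported in $3J$. It has total variation at most $2l^{-j}$ and mass zero. By the symmetry of the classes, its first moment is zero too. Its contribution to $g=G_{u'}-G_u$ therefore vanishes outside $3J$. As the intervals $3J$ have bounded overlap,
$$|g|\le C(lN)^{-j},\qquad |g'|\le Cl^{-j},\qquad \nu_u\ge k^j/6\ \text{ wherever }g'\ne0. \tag{5}$$

A *node* of level $|v|=j$ is a $d$-tuple $v=(v_1,\dots,v_d)$ of words of length $j$. Its $k^d$ children are obtained by appending a letter to each word. We write $v^-$ for the parent of $v$ and $\varnothing$ for the root. Put
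$$K_v=\prod_{\alpha=1}^d\ \bigcup_{J\in\mathcal J_{v_\alpha}}J,\qquad K_v^*=\prod_{\alpha=1}^d\ \bigcup_{J\in\mathcal J_{v_\alpha}}3J,\qquad \Gamma_v(x)=\sum_{\alpha=1}^dG_{v_\alpha}(x_\alpha).$$
Each $K_v$ is the union of the corresponding sets of its children, and $K_v^*\subset K_{v^-}^*$.

Assign to each node of level $j$ a closed cube $Y_v\subset E_m$ of side $\rho^j$, so that the doubled cubes $2Y_{v'}$ of its children are disjoint and lie in the interior of $Y_v$. This is possible because $Y_v$ splits into at least $k^d$ cubes of side $4\rho^{j+1}$.

Choose smooth functions $\theta_v(x)$ and $\chi_v(y)$ with values in $[0,1]$, equal to $1$ on $K_v$ and $Y_v$ and supported in $K_v^*$ and $2Y_v$ respectively, such that
$$\|D^i\theta_v\|\le CN^{ij},\qquad \|D^i\chi_v\|\le C\rho^{-ij}\qquad(i=1,2). \tag{6}$$
Finally, let
$$H_j(x,y)=\Gamma_\varnothing(x)+\sum_{1\le|v|\le j}\chi_v(y)\,[\Gamma_v(x)-\Gamma_{v^-}(x)].$$
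If $|v|=j$ and $y\in Y_v$, the sum telescopes and $H_j(x,y)=\Gamma_v(x)$.

**Lemma 2.** *The functions $H_j$ are uniformly bounded on bounded sets, and there is $C_0\ge0$ such that $H_j+C_0\|y\|^2$ is convex for all $j$.*

*Proof.* If $y$ lies in no cube $2Y_v$ with $1\le|v|\le j$, then $H_j=\Gamma_\varnothing$ nearby. Otherwise take the deepest such node $v$, of level $i+1$ say, and write $\chi=\chi_v$. Near $y$,
$$H_j=(1-\chi)\Gamma_{v^-}+\chi\Gamma_v .$$
This proves the boundedness.

The gradient of $H_j$ is locally Lipschitz, so it suffices to bound the Hessian from below almost everywhere. Its value on a vector $(\xi,\eta)$ is the sum over $\alpha$ of
$$[(1-\chi)\nu_u+\chi\nu_{u'}]\,\xi_\alpha^2+2g'\xi_\alpha\langle\nabla\chi,\eta\rangle+g\,D^2\chi(\eta,\eta), \tag{7}$$
where $u=(v^-)_\alpha$, $u'=v_\alpha$ and $g=G_{u'}-G_u$.

Since $1-\chi\ge0$, Taylor's formula and (6) give $\|\nabla\chi\|^2\le C\rho^{-2i}(1-\chi)$. Hence, by (5),
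$$|2g'\xi_\alpha\langle\nabla\chi,\eta\rangle|\le(1-\chi)\nu_u\xi_\alpha^2+C(kl^2\rho^2)^{-i}\|\eta\|^2 .$$
The last term of (7) is at most $C(lN\rho^2)^{-i}\|\eta\|^2$ in absolute value. As $kl^2=lN$, it follows from (4) that (7) is at least $-C\|\eta\|^2$. ∎

**Theorem 1.** *If $1<s<2$ and $s>4d/(2d+m)$, then every $C^s$ function on an open subset of $E_d$ is $m$-marginal.*

*Proof.* After a cutoff and an affine change of variables, it is enough to represent a compactly supported $f\in C^s(E_d)$ on $[-1,1]^d$.

Let $\omega_j$ be a fixed even mollifier rescaled to radius $N^{-j}$. Then
$$|f*\omega_j-f|\le C_1N^{-js},\quad \|\nabla(f*\omega_j-f)\|\le CN^{j(1-s)},\quad \|D^2(f*\omega_j)\|\le CN^{j(2-s)}.$$
Put $f_j=f*\omega_j+3C_1N^{-js}$ and $e_j=f_j-f_{j+1}$. Since $N^s\ge2$, we have
$$e_j\ge0,\qquad \|D^ie_j\|\le CN^{j(i-s)}\quad(i=0,1,2),\qquad f=f_1-\sum_{j\ge1}e_j.$$
Define
$$\varphi_j(x,y)=e_j(x)\sum_{|v|=j}\theta_v(x)\chi_v(y),\qquad \varphi=f_1-\sum_{j\ge1}\varphi_j .$$

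The functions $\chi_v$ of one level have disjoint supports, so $0\le\varphi_j\le e_j$ and $\varphi(x,y)\ge f(x)$. Given $x\in[-1,1]^d$, there is an infinite branch of nodes $v$ with $x\in K_v$. At the common point $y$ of their cubes $Y_v$ we have $\varphi_j(x,y)=e_j(x)$ for all $j$. Thus $f(x)=\min_{y\in Y_\varnothing}\varphi(x,y)$.

It remains to show that $\varphi$ is d.c. By (4) and (6), the Hessian of $\varphi_j$ on $(\xi,\eta)$ is bounded in absolute value by
$$CN^{-js}\big(N^j\|\xi\|+\rho^{-j}\|\eta\|\big)^2\le C\lambda^j\big(k^j\|\xi\|^2+\|\eta\|^2\big).$$
It vanishes outside the sets $K_v^*\times2Y_v$ with $|v|=j$. Near such a set, the convex function
$$R_j=H_{j-1}+(C_0+1)\|y\|^2$$
equals $\Gamma_{v^-}(x)+(C_0+1)\|y\|^2$. Almost everywhere on that set its Hessian is therefore at least $k^{j-1}\|\xi\|^2/6+\|\eta\|^2$.

Consequently there is $C_2$ such that all the functions $C_2\lambda^jR_j-\varphi_j$, and also $f_1+C_2\|x\|^2$, are convex. By Lemma 2,
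$$q=C_2\|x\|^2+C_2\sum_{j\ge1}\lambda^jR_j$$
is finite and convex. The function $p=\varphi+q$ is convex as well. ∎

## 4. Wells of a marginal function

**Definition.** A closed ball $B\subset E_d$ is an *$\varepsilon$-well* of $f$, where $\varepsilon>0$, if there is an affine function $\ell$ such that $f\ge\ell+\varepsilon$ on the boundary $\partial B$ and $f\le\ell$ at some point of $B$.

The next theorem bounds the wells of all depths at once.

**Theorem 2.** *Let $f$ be a reduced $m$-marginal function on $E_d$, $m\ge1$. Let $B_i$ be $\varepsilon_i$-wells of $f$ with radii $w_i$. Suppose that each $\varepsilon_i$ is an integer power of $4$, and that wells with equal $\varepsilon_i$ are disjoint. Then*
$$\sum_i\varepsilon_i^{\,d+m/2}\,w_i^{-d}\le C(d,m,L,R). \tag{8}$$

*Proof.* We may assume that the family is finite. Mollifying $p$ and $q$ changes $f$ by an arbitrarily small amount, so the $B_i$ remain $(\varepsilon_i/4)$-wells. It preserves $L$ and increases $R$ by at most $1$. We may therefore assume that $p$ and $q$ are smooth. Put
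$$\psi=\varphi+\|y\|^2,\qquad \mathcal D=\det D^2(p+\|y\|^2).$$
The gradient of the convex function $p+\|y\|^2$ is injective on $\{\mathcal D>0\}$ and bounded on $\operatorname{supp}\varphi$. Hence
$$\int_{\operatorname{supp}\varphi}\mathcal D\le C(d,m,L,R). \tag{9}$$

Consider one $\varepsilon$-well $B$, with center $x_0$ and radius $w$. Lowering $\ell$, we arrange that $\min_B(f-\ell)=0$. Since $f\le0$, we have $-\ell\ge\varepsilon$ on $\partial B$, and hence on $B$.

For $\|a\|\le\varepsilon/(4w)$ let
$$P_a(x,y)=\varphi(x,y)-\ell(x)-\langle a,x-x_0\rangle-c_a,$$
where $c_a$ is chosen so that the minimum of $P_a$ on $B\times E_m$ is zero. Then $|c_a|\le\varepsilon/4$. It follows that $P_a\ge\varepsilon/2$ at all points of $B\times E_m$ where $x\in\partial B$ or $\varphi=0$. For $b\in E_m$ define
$$V_a(b)=\min_{x\in B,\ y\in E_m}\big[P_a(x,y)+\|y-b\|^2\big],\qquad O_a=\{b\mid V_a(b)<\varepsilon/2\}.$$
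The function $V_a$ is locally Lipschitz.

Let $b\in O_a$, and let $z=(x,y)$ be a minimizer. Then $x\in\operatorname{int}B$, $z\in\operatorname{supp}\varphi$ and $\|y-b\|\le\sqrt\varepsilon$. In particular, $O_a$ is bounded. The necessary conditions for a minimum give
$$\nabla\psi(z)=(\nabla\ell+a,\,2b),\qquad D^2\psi(z)\ge0,\qquad \nabla_y\varphi(z)=2(b-y).$$
The last vector equals $\nabla V_a(b)$ whenever $V_a$ is differentiable at $b$. The point $z$ lies in
$$Z=\{z\in\operatorname{supp}\varphi\mid x\in B,\ D^2\psi(z)\ge0,\ \|\nabla_y\varphi(z)\|\le2\sqrt\varepsilon\},$$
and on $Z$ we have $0\le\det D^2\psi\le\mathcal D$, because $D^2q\ge0$.

Since $P_a$ has a zero, $V_a\le\varepsilon/4$ on some ball of radius $\sqrt\varepsilon/2$. Along each ray issuing perpendicularly from a fixed equatorial disc of this ball, $V_a$ increases by at least $\varepsilon/4$ before the ray leaves $O_a$. (For $m=1$ the disc is a point.) Thus
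$$\int_{O_a}\|\nabla V_a(b)\|\,db\ge c\,\varepsilon^{(m+1)/2}.$$
Integrate this over $a$, apply the area formula to $\nabla\psi$ on $Z$, and divide by $\sqrt\varepsilon$. We obtain
$$c\,\varepsilon^{d+m/2}w^{-d}\le\int_Z\frac{\|\nabla_y\varphi\|}{\sqrt\varepsilon}\,\mathcal D. \tag{10}$$

Now sum (10) over the wells. For each $\varepsilon=4^{-j}$, a given point $z$ lies in at most one of the sets $Z$, and it can do so only if $2^j\|\nabla_y\varphi(z)\|\le2$. The weights $2^j\|\nabla_y\varphi(z)\|$ that occur therefore have sum at most $4$. Inequality (8) follows from (9). ∎

## 5. The number of hidden variables

**Example 1.** Let $1<s<2$, and let $A$ be a positive integer with $A^{2-s}\ge7$. The Weierstrass-type function
$$g_s(x)=\sum_{j\ge1}A^{-js}\sum_{\alpha=1}^d\big(1-\cos A^jx_\alpha\big)$$
is of class $C^s$. Indeed, an increment $h$ changes its gradient by at most
$$C\sum_jA^{j(1-s)}\min\{1,A^j\|h\|\}\le C\|h\|^{s-1}.$$

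Put $w=A^{-j}$, and let $B$ be a ball of radius $w$ centered at a point of $2\pi w\mathbb Z^d$. The terms of index at least $j$ are nonnegative and vanish at the center. The term of index $j$ is at least $w^s/3$ on $\partial B$. The sum of the earlier terms has Hessian of norm at most $w^{s-2}/6$, so on $B$ it differs from its tangent function at the center by at most $w^s/12$. Hence $B$ is a $(w^s/4)$-well.

Round $w^s/4$ down to a power of $4$. Different $j$ give different powers, because $A^s>4$. For large $j$, any fixed open ball contains at least $cw^{-d}$ of these disjoint wells, and they contribute at least
$$c\,w^{s(d+m/2)-2d}$$
to the sum in (8). If $s\le4d/(2d+m)$, the sum over $j$ diverges. By Lemma 1 and Theorem 2, $g_s$ is then not $m$-marginal on any nonempty open set.

**Theorem 3.** *Let $n\ge2$, $d=n-1$, $m\ge1$ and $1<s<2$. The following are equivalent:*

*(a) every compact star-shaped set of class $C^s$ in $E_n$ is an $m$-shadow;*

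*(b) every $C^s$ function on $E_d$ is $m$-marginal;*

*(c) $s>4d/(2d+m)$.*

*Proof.* Theorem 1 and Example 1 show that (b) and (c) are equivalent. Proposition 1 shows that (b) implies (a).

Suppose that (c) fails, and let $g=g_s$. Choose a smooth compactly supported $\kappa\ge0$ on $E_d$ which is a positive constant near $0$ and satisfies $|\kappa g|<1$. For $x=(x',x_n)$ put
$$F(x)=\begin{cases}\|x\|+x_n\,(\kappa g)(x'/x_n),&x_n>0,\\ \|x\|,&x_n\le0.\end{cases} \tag{11}$$
This is the gauge of a compact star-shaped set of class $C^s$. If the set were an $m$-shadow, then $F(x',1)-\sqrt{1+\|x'\|^2}$ would be $m$-marginal. So would $g$ near $0$, contrary to Example 1. ∎

**Corollary.** *For $1<s<2$, the least number of hidden variables that suffices for all compact star-shaped sets of class $C^s$ in $E_n$ is*
$$\left\lfloor\frac{2(n-1)(2-s)}{s}\right\rfloor+1.$$
*The classes of $m$-shadows in $E_n$ increase strictly for $m=0,1,\dots,2n-2$.*

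*Proof.* The wells of $g_s$ exclude a second-order expansion at every point. By Alexandrov's theorem, the set defined by (11) with $g=g_s$ is never a $0$-shadow. The formula now follows from Theorem 3, and taking $s$ near $2$ separates $m=0$ from $m=1$. Every $m$-shadow is an $(m+1)$-shadow, as one sees by replacing $W$ with $W\times[-1,1]$. For $1\le m<2d$, Theorem 3 with $s=4d/(2d+m)$ shows that this inclusion is strict. ∎

## 6. Differentiability with one hidden variable

Write $\Delta_hf(x)=f(x+h)+f(x-h)-2f(x)$. We estimate these differences first in the mean, and then uniformly from above.

**Proposition 2.** *A reduced $1$-marginal function $f$ on $E_d$ satisfies*
$$\iint\frac{|\Delta_hf(x)|^{3/2}}{\|h\|^{d+2}}\,dx\,dh<\infty, \tag{12}$$
*that is, $f\in W^{4/3,\,3/2}(E_d)$.*

*Proof.* The restriction of $f$ to a line, parametrized from the point nearest the origin, is reduced with the same $L$ and $R$. It vanishes if the line misses the ball of radius $R$. By polar coordinates and Fubini's theorem, it suffices to treat $d=1$, with a bound depending only on $L$ and $R$.

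Let $v_t$ and $u_t$ be the positive and negative parts of $\Delta_tf$, for $t>0$. Let $d\sigma=t^{-3}dx\,dt$.

Fix $\varepsilon=4^{-j}$ and put $X_\varepsilon=\{(x,t)\mid v_t(x)>2\varepsilon\}$. For $(x,t)\in X_\varepsilon$, the interval $[x-t,x+t]$ is an $\varepsilon$-well. The radii of these wells are bounded below, since $f$ is Lipschitz. Group them into dyadic classes by radius. Starting from the smallest class, select in each class a maximal disjoint family of wells that are also disjoint from those already selected.

Every $(x,t)\in X_\varepsilon$ then satisfies $t\ge w_i/2$ and $|x-x_i|\le3t$ for some selected well with center $x_i$ and radius $w_i$. Hence $\sigma(X_\varepsilon)\le12\sum_iw_i^{-1}$, and Theorem 2 gives
$$\int v^{3/2}\,d\sigma\le C\sum_{j\in\mathbb Z}4^{-3j/2}\,\sigma(X_{4^{-j}})\le C.$$

For the negative part, the identity $\Delta_{2t}f(x)=\Delta_tf(x-t)+2\Delta_tf(x)+\Delta_tf(x+t)$ yields
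$$u_t(x-t)+2u_t(x)+u_t(x+t)\le u_{2t}(x)+v_t(x-t)+2v_t(x)+v_t(x+t).$$
Let $I_\tau$ be the norm of $u$ in $L^{3/2}(\sigma)$ over the region $t\ge\tau>0$. It is finite, because $f\in L^{3/2}$. Take this norm of both sides. On the left, use that the $3/2$ power of a sum of nonnegative numbers is at least the sum of their powers. We get
$$(2+2^{3/2})^{2/3}I_\tau\le4^{2/3}I_\tau+4\|v\|_{L^{3/2}(\sigma)}.$$
Since $2+2^{3/2}>4$, this bounds $I_\tau$ independently of $\tau$. ∎

**Lemma 3.** *Let $f$ be a reduced $1$-marginal function on $E_d$, and put*
$$M_r(x_0)=\max\{\Delta_hf(x)\mid\|x-x_0\|\le r,\ \|h\|\le r\}.$$
*Then $M_r(x_0)=o(r^{4/3})$ as $r\to0$, for almost all $x_0$.*

*Proof.* Consider
$$G(x,b)=\min_{y\in E_1}\big[p(x,y)+\tfrac12(y-b)^2\big].$$
This function is jointly convex and Lipschitz, and $G-b^2/2$ is concave in $b$. In particular, $\partial_bG$ exists everywhere. Every mollification $\tilde G$ of $G$ has a nonnegative Hessian with $\tilde G_{bb}\le1$, so that
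$$\tilde G_{x_\alpha b}^{\,2}\le\tilde G_{x_\alpha x_\alpha}.$$
The integral of the right side over a fixed cube is bounded in terms of the Lipschitz constant. Therefore
$$\nabla_x\partial_bG\in L^2_{\rm loc}. \tag{13}$$

Given $x$, choose a minimizer $y$ of $\varphi(x,\cdot)$ with $|y|\le R$, and a subgradient $(\xi,\eta)$ of $q$ at $(x,y)$. The number $b=y+\eta$ lies in $I=[-R-L,R+L]$. For all $(x',y')$,
$$p(x',y')\ge f(x')+q(x,y)+\langle\xi,x'-x\rangle+\eta(y'-y).$$
Adding $\frac12(y'-b)^2$ and minimizing over $y'$ gives
$$G(x',b)\ge f(x')+q(x,y)+\langle\xi,x'-x\rangle+\tfrac12\eta^2,$$
with equality at $x'=x$. Hence $\Delta_hf(x)\le\Delta_hG(\cdot,b)(x)$ for all $h$.

Let $A_r$ denote averaging over balls of radius $r$ in the variable $x$, and put $U_r=A_rG-G\ge0$. Subtract from $G(\cdot,b)$ a supporting affine function at $x_0$. The result is nonnegative and convex, and by Jensen's inequality it is at most $2^dU_r(x_0,b)$ within distance $r/2$ of $x_0$. Consequently
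$$0\le M_{r/4}(x_0)\le2^{d+1}\max_{b\in I}U_r(x_0,b). \tag{14}$$

Alexandrov's theorem, applied to the convex function $\int_IG(\cdot,b)\,db$, shows that for almost all $x_0$
$$\int_IU_r(x_0,b)\,db=O(r^2). \tag{15}$$

Next, the Fourier multiplier of $A_r-\mathrm{Id}$ is bounded by $C\min\{1,r^2\|\zeta\|^2\}$. Plancherel's theorem therefore gives
$$\sum_{j\ge0}4^j\|A_{2^{-j}}v-v\|_{L^2}^2\le C\|\nabla v\|_{L^2}^2,\qquad v\in W^{1,2}(E_d).$$
Apply this to $\partial_bG(\cdot,b)$ multiplied by a smooth cutoff equal to $1$ on an arbitrarily large ball, and integrate over $b\in I$. By (13), the series $\sum_j4^j\int_I|\partial_bU_{2^{-j}}(x_0,b)|^2\,db$ converges for almost all $x_0$. At such points
$$\int_I|\partial_bU_r(x_0,b)|^2\,db=o(r^2),\qquad r=2^{-j}. \tag{16}$$

Where (15) and (16) both hold, the Cauchy–Schwarz inequality gives, for $r=2^{-j}$,
$$\max_IU_r^{3/2}\le\min_IU_r^{3/2}+\frac32\Big(\int_IU_r\Big)^{1/2}\Big(\int_I|\partial_bU_r|^2\Big)^{1/2}=O(r^3)+o(r^2).$$
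The lemma follows from (14), since $M_r$ is monotone in $r$. ∎

**Theorem 4.** *Every $1$-marginal function $f$, and in particular the gauge of every $1$-shadow, satisfies*
$$f(x+h)=f(x)+\langle\nabla f(x),h\rangle+o(\|h\|^{4/3})\qquad(h\to0)$$
*at almost every point $x$.*

*Proof.* By Lemma 1 we may assume that $f$ is reduced. By the equivalence of the usual Besov norms [14, Chapter V, §5], a function in $L^{3/2}$ satisfying (12) also satisfies
$$\iint\frac{\|\nabla f(x)-\nabla f(x_0)\|^{3/2}}{\|x-x_0\|^{d+1/2}}\,dx\,dx_0<\infty.$$
Fix a point of differentiability $x_0$ at which the inner integral is finite and Lemma 3 holds. Put
$$\tilde f(x)=f(x)-f(x_0)-\langle\nabla f(x_0),x-x_0\rangle.$$
The mean of $\|\nabla\tilde f\|$ over the ball of radius $r$ about $x_0$ is $o(r^{1/3})$. Integration along the radii shows that the mean of $|\tilde f|$ over that ball is $o(r^{4/3})$.

For $\|x-x_0\|\le r$ and $\|h\|\le r$, the bounds on $\Delta_hf(x)$ and $\Delta_hf(x+h)$ give
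$$\tfrac12\big[\tilde f(x+h)+\tilde f(x-h)-M_{2r}(x_0)\big]\le\tilde f(x)\le2\tilde f(x+h)-\tilde f(x+2h)+M_{2r}(x_0).$$
Averaging over $h$, we find that $\tilde f(x)=o(r^{4/3})$, uniformly for $\|x-x_0\|\le r$. ∎

**Example 2.** The exponent cannot be raised in any dimension. Take the function $g_s$ of Example 1 in one variable. By Theorem 1 it is $1$-marginal for $4/3<s<2$, and $2$-marginal for all $1<s<2$. The same holds for $g(x)=g_s(x_1)$ on $E_d$.

For every $j$, each point of the line is within $\pi A^{-j}$ of the center of an $(A^{-js}/4)$-well of $g_s$ of radius $A^{-j}$. Hence $g$ has a first-order expansion with remainder $o(\|h\|^s)$ at no point. Thus $4/3$ is optimal for one hidden variable, and no exponent greater than $1$ is valid for two.

By Proposition 1, inserting this $g$ in (11) gives a $1$-shadow or a $2$-shadow respectively, whose gauge has no such expansion at any point of a nonempty open cone.

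## 7. Quasidifferentials, dependent constraints and Minkowski sums

Suppose that a directional derivative $f'_x$ on $E_n$, $n\ge2$, is of class $C^s$ off the origin, where $1<s<2$ and (2) holds with $d=n-1$. The function $f$ need not be quasidifferentiable at $x$. However, Theorem 1 and Proposition 1 provide convex compact sets $P,Q\subset E_{n+m}$ such that
$$f'_x(g)=\min_{y\in E_m}\Big[\max_{u\in P}\langle u,(g,y)\rangle+\min_{v\in Q}\langle v,(g,y)\rangle\Big].$$
The necessary condition $f'_x\ge0$ for a minimum is equivalent to $-Q\subset P$. For such derivatives, the inclusion between star-shaped sets in [1, Section 6] can thus be replaced by one inclusion between convex sets.

Our results also apply to dependent constraints. Let $a(x)\subset E_m$ be compact star-shaped sets whose gauge function $\mu(x,y)=|y|_{a(x)}$ is d.c. on $E_{d+m}$.

**Proposition 3.** *If $\varphi$ is d.c. on $E_{d+m}$, then $f(x)=\min_{y\in a(x)}\varphi(x,y)$ is $m$-marginal. In particular, (3) holds if $m=1$.*

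*Proof.* Locally in $x$, the sets $a(x)$ lie in a fixed ball $Y$ about the origin. If $y\in Y$ and $\mu=\mu(x,y)>1$, then $y/\mu\in a(x)$ and $\|y-y/\mu\|\le C(\mu-1)$. Hence, locally and for large $\Lambda$,
$$f(x)=\min_{y\in Y}\big[\varphi(x,y)+\Lambda\max\{0,\mu(x,y)-1\}\big].$$
The expression in brackets is d.c. ∎

Finally, inverse addition preserves quasidifferentiable sets, since it adds their gauges. Minkowski addition does not, even when one summand is a segment, and in that case the loss of smoothness can be given exactly.

**Proposition 4.** *If $V\subset E_n$ is quasidifferentiable and $\Sigma=[-e,e]$, then the gauge of $V+\Sigma$ satisfies (3). For $n\ge3$, the exponent $4/3$ cannot be replaced by a larger one.*

*Proof.* The set $V+\Sigma$ is the projection of the quasidifferentiable set in $E_{n+1}$ with gauge $\max\{|x-ye|_V,|y|\}$, so Theorem 4 applies.

For the second assertion, fix $s\in(4/3,2)$ and take the $1$-shadow $U\subset E_{n-1}$ of Example 2. It is the projection of a quasidifferentiable set $V\subset E_{n-1}\times[-R,R]$ for some $R>0$. Let $\Sigma=\{0\}\times[-2R,2R]$. In the slab $|y|\le R$, the set $V+\Sigma$ coincides with $U\times E_1$. Its gauge therefore equals $|x|_U$ on the open cone $|y|<R|x|_U$, and on a nonempty open set it has no first-order expansion with remainder $o(\|h\|^s)$. ∎
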